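# The Communication Cost of Coordinating Independent Learners by Aggregation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated multi-agent reinforcement learning with learnable aggregation, each agent follows the policy gradient of its own reward, while a server weights and selects the uploads to maximize a system utility. We determine the worst-case communication that this design needs to find an $\epsilon$-stationary policy whose utility has not collapsed. We assume smooth objectives, updates with bounded fourth moments, and advantages that are rarely near zero. With a small local learning rate, explicit signed weights computed from scalar reports succeed in $O(\epsilon^{-4})$ rounds, for any bounded utility and any number $\tau$ of local episodes. Conversely, if trajectories are private and the local optimizer is rotation-equivariant, as SGD is, every server needs $\Omega(\epsilon^{-4})$ rounds for all $\tau\le\exp(c\epsilon^{-2})$. Client selection saves only a logarithm. In $K\le\exp(c\epsilon^{-2})$ rounds, a server that combines uploads linearly needs $\Omega(\epsilon^{-4}/\log K)$ of them. This is attained, for large enough $K$ and $\tau$, with REINFORCE agents that accumulate gradients without local steps. In contrast, agents that are told the utility need only $O(\epsilon^{-2}+\epsilon^{-4}/\tau)$ rounds.

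**Keywords:** Multi-agent reinforcement learning · Federated learning · Lower bounds.

## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) usually obtains coordination from centralized training [3], which requires constant communication. Federated MARL [2] lets the agents learn alone for $\tau$ steps and upload one vector each. This saves messages, but independent learners pursue their own rewards, which may conflict with the goals of the system.

Zhang et al. [1] propose to restore coordination at the server. In their framework, FMRL-LA, the agents first send short reports. The server then chooses which gradients to request and how to weight them, so as to maximize a composite system utility. Their convergence analysis concerns the average of the local objectives and treats the weights as constants. It therefore leaves open the two questions behind the design. Can weights optimize a utility that no agent observes? If so, do local updates and client selection still save communication?

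We answer both under the smoothness, moment and visibility assumptions of Section 4. The goal is an $\epsilon$-stationary point of the utility at which the utility has not collapsed (Eq. (2)). Let $L$ be the smoothness of the utility, and let $\Gamma$ be the size of an update relative to the advantage threshold.

1. **Weights suffice.** With a small local learning rate, signed weights reach the goal in $O(L\Gamma^2/\epsilon^4)$ rounds (Theorem 1). The bound does not grow with $\tau$ and assumes no alignment between rewards and utility. It covers REINFORCE and mini-batch actor-critic updates, even with biased critics.
2. **Local episodes save nothing in the worst case.** With private trajectories and a rotation-equivariant local optimizer, every server needs $\Omega(L\Gamma^2/\epsilon^4)$ rounds. This holds for $L\le\Gamma^2$, small $\epsilon$, and all $\tau\le\exp(c\Gamma^2/\epsilon^2)$ (Theorem 2(a)).
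3. **Selection saves a logarithm.** In the same range, a linear server with $K\le\exp(c\Gamma^2/\epsilon^2)$ rounds needs $\Omega(L\Gamma^2/(\epsilon^4\log K))$ uploads, even if it knows the environment (Theorem 2(b)). A softmax selection rule attains this for large $K$ and $\tau$, with REINFORCE agents and zero local learning rate (Theorem 3).

Known $\epsilon^{-4}$ lower bounds [8, 9] count samples, so large batches can still reduce the number of rounds to $O(\epsilon^{-2})$. Our bound counts rounds, and each round may contain exponentially many episodes. It holds although the server sees the utility of every episode. On our instances, a sum of gradients formed without knowledge of the utility is worth only two linear measurements of the direction being sought.

## 2 Preliminary

**Multi-Agent RL** There are $n$ agents in a partially observable Markov game of horizon $H$. Agent $i$ has a policy with parameter $\theta_i\in\mathbb R^d$. We write $\vartheta=(\theta_1,\dots,\theta_n)$ and $|\vartheta|=\sum_i\|\theta_i\|$. The score $S_{i,h}$ is the gradient in $\theta_i$ of the log-probability of agent $i$'s action at step $h$, and $S_i=\sum_hS_{i,h}$.

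The *system utility* $U\in[0,1]$ is any function of the episode. The server observes it and the agents do not. Let $J(\vartheta)=\mathbb E_\vartheta U$. We assume the usual regularity under which $\mathbb E_\vartheta S_i=0$ and $\nabla_iJ(\vartheta)=\mathbb E_\vartheta[US_i]$ [4]. The server maximizes
$$F(\theta)=J(\theta,\dots,\theta),\qquad \nabla F(\theta)=\sum_i\nabla_iJ(\theta,\dots,\theta).$$
Agents with separate parameters are included, since a policy may ignore coordinates.

**Federated MARL** We consider two types of local gradient.

- **Episodic (E):** $X_i=A_iS_i$. This is REINFORCE when $A_i$ is the agent's own return minus a baseline. For this type we put $A_{i,h}=A_i$.
- **Mini-batch (M):** $X_i=\sum_hI_{i,h}A_{i,h}S_{i,h}$. The $I_{i,h}$ are fair bits, independent of each other and of the episode, that select a mini-batch of transitions.

The advantages $A_{i,h}$ are arbitrary fixed functions of the episode.

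In one round the server broadcasts $\theta$ and the agents play $\tau$ joint episodes. Episode $j$ uses the joint parameter $\vartheta^j$, where
$$\theta_i^1=\theta,\qquad\theta_i^{j+1}=\theta_i^j+\eta X_i^j,\qquad\Delta_i=\sum_{j=1}^\tau X_i^j.\tag{1}$$
Communication has two stages, as in [1]. First, the agents report their advantages and mini-batch bits. Second, the server may request any $\Delta_i$, at once or later. A requested vector counts as one *upload*.

Starting from $\theta^0$, we call a random output $\hat\theta$ an **$\epsilon$-solution** if
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2\qquad\text{and}\qquad\mathbb EF(\hat\theta)\ge F(\theta^0)-\tfrac14.\tag{2}$$
The second condition excludes the trivial answer of jumping to a flat region where the utility has collapsed. Our algorithms satisfy it and our lower bounds use it.

## 3 Federated MARL with Covariance Aggregation

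**Server Side** Fix a threshold $a>0$. Let $A^\dagger=1/A$ if $|A|\ge a$, and let $A^\dagger=0$ otherwise. For each episode the server computes a *credit* for agent $i$:
$$\psi_i=UA_i^\dagger\quad\text{(E)},\qquad\qquad\psi_i=U\sum_h(4I_{i,h}-2)A_{i,h}^\dagger\quad\text{(M)}.\tag{3}$$
Multiplying $X_i$ by $\psi_i$ replaces the agent's advantage by the system utility, in expectation. The server cannot form these products, because it receives only the sum $\Delta_i$. It can form $\Psi_i=\sum_j\psi_i^j$, but only $\tau$ of the $\tau^2$ terms of $\Psi_i\Delta_i$ are useful.

To cancel the other terms, the server broadcasts the same $\theta$ twice. With primes marking the second round, the **paired rule** is
$$\hat g=\sum_{i=1}^n\left[\frac{(\Psi_i-\Psi_i')(\Delta_i-\Delta_i')}{2\tau}+\frac{\Psi_i\Delta_i'}{\tau^2}\right].\tag{4}$$
The first term estimates the covariance of $\psi_i$ and $X_i$. The second estimates the product of their means.

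The **selective rule**, for type (E), spends rounds to save uploads. The server broadcasts the same $\theta$ in rounds $0,1,\dots,M$. For each agent it draws $\kappa_i\in\{1,\dots,M\}$, choosing $k$ with probability proportional to $\exp(\beta\Psi_i^{(k)})$. It requests only the vectors of rounds $0$ and $\kappa_i$, and sets
$$\hat g=\sum_{i=1}^n\left[\frac{\Delta_i^{(\kappa_i)}-\Delta_i^{(0)}}{\beta\tau}+\frac{\Psi_i^{(0)}\Delta_i^{(0)}}{\tau^2}\right],\qquad\beta=a\sqrt{\frac{\log M}{42\tau}}.\tag{5}$$

**Client Side** The agents run Eq. (1) unchanged. They receive no rewards from the server and send no observations or actions.

**Framework Design** The server repeats $\theta\leftarrow\theta+\alpha\hat g$ (Appendix A.1). Both rules are weighted sums of uploads, with weights computed from scalars. They differ from FMRL-LA in three ways: the weights can be negative, they use per-episode reports instead of accumulated rewards, and they combine rounds that share a broadcast.

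## 4 Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants. Let $B=1/a$ for type (E) and $B=3\sqrt H/a$ for type (M).

**Assumption 1** *(Bounded moments) For all $\vartheta$ and $i$, $\mathbb E_\vartheta\|X_i\|^4\le G_i^4$. We write $G=\sum_iG_i$ and $\Gamma=BG$.*

**Assumption 2** *(Lipschitz continuity) $\nabla F$ is $L$-Lipschitz. For some finite $\Lambda$, the maps $\bar X_i(\vartheta)=\mathbb E_\vartheta X_i$, $\bar\psi_i(\vartheta)=\mathbb E_\vartheta\psi_i$ and $\nabla_iJ(\vartheta)$ are Lipschitz in $|\cdot|$ with constants $\Lambda G_i$, $\Lambda B$ and $\Lambda BG_i$, respectively.*

**Assumption 3** *(Visibility) For all $\vartheta$, $\sum_i\mathbb E_\vartheta\big\|\sum_h\mathbf 1\{|A_{i,h}|<a\}S_{i,h}\big\|\le\nu$.*

The constant $\Lambda$ affects only the admissible local learning rate. A condition like Assumption 3 is natural, since a transition with zero advantage leaves no trace in the upload. It holds with $\nu=0$ for REINFORCE without a baseline when returns are at least $a$.

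**Theorem 1.** *Let the agents be of type (E) or (M), and suppose Assumptions 1–3 hold. Let $0<\epsilon\le\min\{\sqrt L,\Gamma\}$, $\nu\le\epsilon/8$ and $0\le\eta\tau G\Lambda\le c\epsilon/\Gamma$. Then, for every $\tau\ge1$, the paired rule returns an $\epsilon$-solution after*
$$K\le C\,\frac{L\Gamma^2}{\epsilon^4}$$
*rounds.*

The lower bound allows more general local optimizers than Eq. (1). Call a local rule **isotropic** if it has the following form:

- The parameter of each episode, and the vector offered for upload, are linear combinations of the broadcast and the gradients obtained so far in that round.
- The coefficients are measurable functions of the inner products among those vectors.

This includes Eq. (1) with any $\eta$, momentum within a round, norm clipping, weight decay and proximal terms. The server may choose a new isotropic rule before each round.

Call a server **linear** if its broadcasts and its output lie in $\theta^0$ plus the span of the uploads requested so far. Every weighting and selection scheme, including that of [1], is linear.

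**Theorem 2.** *Let $a,G,L>0$ and $\Gamma=G/a$. Suppose $L\le\Gamma^2$, $0<\epsilon\le c\sqrt L$ and $\tau\le\exp(c\Gamma^2/\epsilon^2)$. There is a family of type (E) problems with $n=H=1$, $\theta^0=0$ and $d\le L\Gamma^2/\epsilon^4$, satisfying Assumptions 1–3 with $\nu=0$, on which the following hold for isotropic local rules.*

*(a) Consider any randomized server that sees all utilities, reports and vectors $\Delta$, but not the agent's observations or actions. If it returns an $\epsilon$-solution within $K$ rounds on every member of the family, then*
$$K\ge c\,\frac{L\Gamma^2}{\epsilon^4}.$$

*(b) Fix any member of the family. Consider a linear server, which may know the problem and observe all episodes. If it returns an $\epsilon$-solution with at most $K\le\exp(c\Gamma^2/\epsilon^2)$ rounds and at most $N$ uploads, then*
$$N\ge c\,\frac{L\Gamma^2}{\epsilon^4\log(2K)}.$$

**Theorem 3.** *Let the agents be of type (E) with $\eta=0$, and suppose Assumptions 1–3 hold. Let $0<\epsilon\le\min\{\sqrt L,\Gamma\}$, $\nu\le\epsilon/8$, $M\ge C(\Gamma/\epsilon)^4$ and $\tau\ge C(\Gamma/\epsilon)^2\log M$. Then the selective rule returns an $\epsilon$-solution with $(M+1)P$ rounds and $2P$ uploads per agent, where*
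$$P\le C\left(\frac L{\epsilon^2}+\frac{L\Gamma^2}{\epsilon^4\log M}\right).$$

The proofs are in Appendix A.

**Discussion** For type (E), Theorems 1 and 2(a) match in $L$, $G$, $a$ and $\epsilon$. Where Theorems 2(b) and 3 both apply, we have $\log K=\Theta(\log M)$, and the second term of $P$ dominates. These two bounds therefore match as well.

The hard problems have a single agent with a constant reward. Thus the cost arises without any heterogeneity or conflict among agents. It comes from summing gradients before the utility is known.

**Special Cases** For type (E) and $\tau=1$, Theorem 1 gives the usual rate of centralized REINFORCE with one episode per update. By Theorem 2(a), raising $\tau$ as far as $\exp(c\Gamma^2/\epsilon^2)$ improves this by at most a constant factor in the worst case.

**Discussion with Utility Feedback** Suppose the first-stage message is reversed, so that the server sends the $\tau$ utilities to the agents before they upload. Take type (E) with $\nu=0$ and $\eta=0$. Agent $i$ can then upload $\tau^{-1}\sum_jU^jS_i^j$. Since $\|S_i\|\le\|X_i\|/a$, the sum of these uploads is an unbiased gradient with variance at most $\Gamma^2/\tau$. Lemma 1 below gives
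$$K=O\left(\frac L{\epsilon^2}+\frac{L\Gamma^2}{\tau\epsilon^4}\right).$$
For $\tau\approx\Gamma^2/\epsilon^2$, the direction in which $\tau$ scalars travel thus decides between $\epsilon^{-2}$ and $\epsilon^{-4}$ rounds.

## 5 Related Work

**Federated MARL and Aggregation** Analyses of periodic averaging [2], normalized weights [12] and client sampling [13] concern a weighted average of the clients' own objectives. Performance-based weights are studied empirically in [1, 14]. Salgia and Chi [11] bound the communication of federated Q-learning. Xiong and Singh [10] save rounds in tabular cooperative games, where the agents receive the reward data whenever they communicate. Learners can also be steered by extra rewards [15] or by reordering their data [16]. Our server does neither.

**Learning from Aggregates** The closest statistical work is on learning from label proportions, where features are seen individually and labels only as sums. Busa-Fekete et al. [5, 6] use centered products of bag-level quantities. They also show in [6] that the sample complexity under square loss grows linearly with the bag size. Rule (4) adapts their centering idea to dependent episodes with drifting policies. The view of selection as a covariance goes back to Price [17], and rule (5) uses importance resampling [18].

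**Lower Bounds** Our instances use the chain idea of Carmon et al. [7], a smooth gate modeled on that of Arjevani et al. [8], and random rotations as in [19]. Paczolay et al. [9] transfer the $\Omega(\epsilon^{-4})$ sample bound of [8] to a black-box policy model with parameter-dependent rewards. The construction of [8] reveals the next direction with small probability per sample, so a large batch reveals it at once. We replace this mechanism by a symmetry argument that is insensitive to batch size (Lemma 8). Our utility is a fixed function of the action.

## 6 Conclusion

Under our assumptions, aggregation weights can make independent learners optimize a utility that they never observe, at a cost that does not grow with the number of local episodes. In the worst case that cost does not shrink either, and client selection recovers only a logarithmic factor. Sending the utility to the agents restores the benefit of local episodes. Our results do not cover coordinate-wise optimizers such as Adam, or repeated PPO epochs on the same data.

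## References

1. Zhang, Y., Wang, S., Chen, Z., Xu, X., Funiak, S., Liu, J.: Towards cost-efficient federated multi-agent RL with learnable aggregation. In: PAKDD (2024)
2. Xu, X., Li, R., Zhao, Z., Zhang, H.: The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication. TWC (2023)
3. Rashid, T., et al.: Monotonic value function factorisation for deep multi-agent reinforcement learning. JMLR (2020)
4. Williams, R.J.: Simple statistical gradient-following algorithms for connectionist reinforcement learning. Mach. Learn. (1992)
5. Busa-Fekete, R., Choi, H., Dick, T., Gentile, C., Muñoz Medina, A.: Easy learning from label proportions. In: NeurIPS (2023)
6. Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T., Stemmer, U.: Nearly optimal sample complexity for learning with label proportions. In: ICML (2025)
7. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. (2020)
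8. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. (2023)
9. Paczolay, G., Papini, M., Metelli, A.M., Harmati, I., Restelli, M.: Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165 (2026)
10. Xiong, N., Singh, A.: Cooperative multi-agent RL with communication constraints. arXiv:2601.12518 (2026)
11. Salgia, S., Chi, Y.: The sample-communication complexity trade-off in federated Q-learning. In: NeurIPS (2024)
12. Wang, J., Liu, Q., Liang, H., Joshi, G., Poor, H.V.: Tackling the objective inconsistency problem in heterogeneous federated optimization. In: NeurIPS (2020)
13. Chen, W., Horváth, S., Richtárik, P.: Optimal client sampling for federated learning. TMLR (2022)
14. Haider, U., Mason, K.: Constraint-aware aggregation for federated reinforcement learning in microgrid energy coordination. arXiv:2607.12763 (2026)
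15. Huang, J., Thoma, V., Shen, Z., Nax, H.H., He, N.: Learning to steer Markovian agents under model uncertainty. arXiv:2407.10207 (2024)
16. Shumailov, I., et al.: Manipulating SGD with data ordering attacks. In: NeurIPS (2021)
17. Price, G.R.: Selection and covariance. Nature (1970)
18. Rubin, D.B.: Using the SIR algorithm to simulate posterior distributions. In: Bayesian Statistics 3 (1988)
19. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
20. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. (2013)
21. Burkholder, D.L.: Sharp inequalities for martingales and stochastic integrals. Astérisque (1988)
22. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry (1997)
23. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

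## A Appendix

### A.1 Pseudo Code

```
Algorithm 1  Federated MARL with covariance aggregation
Input: initial parameter θ^0, server step α, number of iterations P
for k = 0, ..., P-1 do
    Client Side (2 rounds for rule (4), M+1 rounds for rule (5)):
        Start each round from θ^k and run Eq. (1)
        Report the advantages and mini-batch bits
    Server Side:
        Compute the credits by Eq. (3)
        Request the uploads needed by Eq. (4) or Eq. (5), and form ĝ
        Set θ^(k+1) = θ^k + α ĝ
end for
Output: a uniformly random element of θ^0, ..., θ^(P-1)
```

### A.2 Proof Preliminaries

Write $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. For martingale differences $Z_j$ in a Euclidean space of any dimension, Burkholder's inequality [21] and Minkowski's inequality give
$$\Big\|\sum_jZ_j\Big\|_4\le C\Big(\sum_j\|Z_j\|_4^2\Big)^{1/2}.\tag{6}$$
Let $e$ be uniform on the unit sphere of $\mathbb R^k$, let $\|u\|\le1$, and let $\varphi$ be 1-Lipschitz. Then, by [22, 23],
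$$\Pr(\langle u,e\rangle^2>s)\le2e^{-ks/2},\qquad\Pr(\varphi(e)\ge\mathbb E\varphi(e)+s)\le2e^{-cks^2}.\tag{7}$$

The first lemma is the standard ascent argument [20].

**Lemma 1.** *Let $\epsilon^2\le L$. Suppose that, given the past, $\hat g$ has a mean $\bar g$ with $\|\bar g-\nabla F(\theta^k)\|\le\epsilon/4$ and $\mathbb E\|\hat g-\bar g\|^2\le V^2$. Set $\alpha=\min\{1/L,\epsilon^2/(16LV^2)\}$ and $P=\lceil3/(\alpha\epsilon^2)\rceil$. Then Algorithm 1 returns an $\epsilon$-solution, and $P\le4L/\epsilon^2+64LV^2/\epsilon^4$.*

*Proof.* By smoothness and $\alpha L\le1$, the conditional expected increase of $F$ in one iteration is at least
$$\alpha\langle\nabla F,\bar g\rangle-\frac\alpha2\|\bar g\|^2-\frac{L\alpha^2V^2}2\ \ge\ \frac\alpha2\|\nabla F\|^2-\frac{\alpha\epsilon^2}{16}.$$
Since $\alpha\epsilon^2\le1$, we have $3\le P\alpha\epsilon^2\le4$. Summing gives $\mathbb EF(\theta^k)\ge F(\theta^0)-1/4$ for all $k\le P$. As $F\in[0,1]$, it also gives
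$$\frac1P\sum_{k<P}\mathbb E\|\nabla F(\theta^k)\|^2\le\frac2{\alpha P}+\frac{\epsilon^2}8\le\epsilon^2.\qquad\square$$

**Lemma 2.** *Let $q_i(\vartheta)=\mathbb E_\vartheta[\psi_iX_i]$. Under Assumption 3, $\sum_i\|q_i(\vartheta)-\nabla_iJ(\vartheta)\|\le\nu$. Moreover $\|\psi_i\|_4\le B$, and $|\psi_i|\le B$ for type (E).*

*Proof.* We have $\mathbb E[(4I_{i,h}-2)I_{i,h'}]=\mathbf 1\{h=h'\}$. Hence, for both types,
$$\mathbb E[\psi_iX_i\mid\text{episode}]=U\sum_h\mathbf 1\{|A_{i,h}|\ge a\}S_{i,h}.$$
This proves the first claim. The bound for type (E) is immediate. For type (M), given the episode, $\psi_i$ is a Rademacher sum with $H$ coefficients of size at most $2/a$. Its fourth moment is therefore at most $3(4H/a^2)^2\le B^4$. $\square$

**Lemma 3.** *Suppose Assumptions 1–3 hold and $\delta:=\eta\tau G\Lambda\le1/2$. Then the paired rule satisfies $\|\mathbb E\hat g-\nabla F(\theta)\|\le\nu+C\delta\Gamma$ and $\|\hat g\|_2\le C\Gamma$.*

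*Proof.* The two rounds are independent and identically distributed. We use the filtration generated by the first $j$ episodes of both. Put $\tilde X_i^j=X_i^j-\bar X_i(\vartheta^j)$ and $\tilde\psi_i^j=\psi_i^j-\bar\psi_i(\vartheta^j)$. Decompose
$$\Delta_i-\Delta_i'=D_i+E_i,\qquad D_i=\sum_j(\tilde X_i^j-\tilde X_i'^j),\qquad E_i=\sum_j\big(\bar X_i(\vartheta^j)-\bar X_i(\vartheta'^j)\big).$$
In the same way, write $\Psi_i-\Psi_i'=R_i+Q_i$, where $R_i$ is the martingale part. By (6), $D_i$ and its partial sums have $L^4$ norm at most $CG_i\sqrt\tau$, and $\|R_i\|_4\le CB\sqrt\tau$.

Let $\sigma=\max_j\big\||\vartheta^j-\vartheta'^j|\big\|_4$, which is finite. Eq. (1) and Assumption 2 give $\sigma\le C\eta G\sqrt\tau+\delta\sigma$, so $\sigma\le C\eta G\sqrt\tau$. Consequently
$$\|E_i\|_4\le\tau\Lambda G_i\sigma\le C\delta G_i\sqrt\tau,\qquad\|Q_i\|_4\le\tau\Lambda B\sigma\le C\delta B\sqrt\tau.$$
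By Hölder's inequality, each of the two terms for agent $i$ in (4) has $L^2$ norm at most $CBG_i$. This proves $\|\hat g\|_2\le C\Gamma$. It also shows that replacing the first term by $R_iD_i/(2\tau)$ changes its mean by at most $C\delta BG_i$.

Martingale orthogonality and the independence of the rounds give
$$\frac{\mathbb E[R_iD_i]}{2\tau}=\frac1\tau\sum_j\mathbb E\big[q_i(\vartheta^j)-\bar\psi_i(\vartheta^j)\bar X_i(\vartheta^j)\big],\qquad\frac{\mathbb E[\Psi_i\Delta_i']}{\tau^2}=\frac1{\tau^2}\sum_{j,l}\mathbb E\bar\psi_i(\vartheta^j)\,\mathbb E\bar X_i(\vartheta^l).$$
Replace $q_i$ by $\nabla_iJ$, at a total cost of at most $\nu$ by Lemma 2. Then replace every $\vartheta^j$ and $\vartheta^l$ by $\vartheta^1$. Since $\mathbb E|\vartheta^j-\vartheta^1|\le\eta\tau G$, this costs at most $C\delta BG_i$ for agent $i$. The products of means now cancel, leaving $\sum_i\nabla_iJ(\vartheta^1)=\nabla F(\theta)$. $\square$

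**Lemma 4.** *Consider type (E) with $\eta=0$ under Assumptions 1 and 3. Let $s^2=(\log M)/42$ and suppose $1\le s\le\sqrt\tau$. Then the selective rule satisfies*
$$\|\mathbb E\hat g-\nabla F(\theta)\|\le\nu+C\Gamma\big(M^{-1/4}+s/\sqrt\tau\big),\qquad\|\hat g-\mathbb E\hat g\|_2\le C\Gamma/s.$$

*Proof.* Fix an agent and drop its index, except in $G_i$. All episodes are i.i.d., and $\beta=s/(B\sqrt\tau)$. For one round define
$$Y=\frac{\Delta-\tau\bar X}{\beta\tau},\qquad W=\frac{e^{\beta\Psi}}{\mathbb Ee^{\beta\Psi}}.$$
The agent's term in (5) is $Y^{(\kappa)}-Y^{(0)}+\Psi^{(0)}\Delta^{(0)}/\tau^2$. We have $\mathbb EY=0$, and by (6) and $|\psi|\le B$,
$$\|Y\|_4\le CBG_i/s,\qquad\|\Psi\Delta/\tau^2-\bar\psi\bar X\|_2\le2BG_i/\sqrt\tau.\tag{8}$$

*The tilted law.* Under the law with density $W$, the episodes remain independent. Since $\beta B\le1$, each has density
$$e^{\beta\psi}/\mathbb Ee^{\beta\psi}=1+\beta(\psi-\bar\psi)+O(\beta^2B^2),$$
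and this density is at most $e^2$. Hence $y^*=\mathbb E[WY]$ satisfies
$$\|y^*-(q-\bar\psi\bar X)\|\le CBG_i\,s/\sqrt\tau,\qquad\mathbb E\big[W\|Y-y^*\|^2\big]\le e^2B^2G_i^2/s^2.\tag{9}$$

*The selected round.* Hoeffding's lemma gives $\mathbb Ee^{p\beta(\Psi-\tau\bar\psi)}\le e^{p^2s^2/2}$ for all real $p$. Thus $\|W\|_p\le e^{ps^2/2}$ and $\|1/W\|_p\le e^{(p+1)s^2/2}$ for $p\ge1$.

Let $\bar W$ be the average of $W^{(1)},\dots,W^{(M)}$. By convexity, $\|1/\bar W\|_8\le\|1/W\|_8$. By (6), $\|1-\bar W\|_4\le Ce^{2s^2}/\sqrt M$. For any function $\varphi$, symmetry gives $\mathbb E\varphi(Y^{(\kappa)})=\mathbb E[W^{(1)}\varphi(Y^{(1)})/\bar W]$. Therefore
$$\big\|\mathbb E\varphi(Y^{(\kappa)})-\mathbb E[W\varphi(Y)]\big\|\le\|\varphi(Y)\|_2\,\|W\|_8\,\|1/\bar W\|_8\,\|1-\bar W\|_4\le CM^{-1/4}\|\varphi(Y)\|_2,$$
because $e^{10.5s^2}=M^{1/4}$.

Apply this with $\varphi(Y)=Y$ and with $\varphi(Y)=\|Y-y^*\|^2$. Using $\|y^*\|\le CBG_i$ and $M^{-1/4}\le C/s^2$, we obtain
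$$\|\mathbb EY^{(\kappa)}-y^*\|\le CBG_iM^{-1/4},\qquad\|Y^{(\kappa)}-y^*\|_2\le CBG_i/s.$$
Combine these with (8) and (9), sum over the agents, and apply Lemma 2. $\square$

**Lemma 5.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$. A randomized procedure adaptively learns $k$ inner products with $u$, where $k+1\le m/256$, and outputs $v$ with $\|v\|\le1$. Then $\Pr(\langle u,v\rangle\ge1/8)\le2e^{-cm}$.*

*Proof.* Fix the procedure's randomness and regard $v$ as one more query. By Gram–Schmidt, adding directions if necessary, we may take the queries to be $k+1$ orthonormal vectors whose span contains $v$. Given the previous answers, the component of $u$ orthogonal to the previous queries is uniform on a sphere. By induction, the answers have the law of the first $k+1$ coordinates of $u$.

The Euclidean norm of the answers bounds $\langle u,v\rangle$. The norm of the first $k+1$ coordinates is 1-Lipschitz and has mean at most $\sqrt{(k+1)/m}\le1/16$. Now apply (7). $\square$

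### A.3 The Hard Problems

Let $T\le m$ be positive integers and let $\lambda>0$. Write $\theta/\lambda=y=(y_1,\dots,y_T)$ with blocks $y_t\in\mathbb R^m$. A problem is specified by orthogonal $m\times m$ matrices $O_1,\dots,O_T$, which form the agent's fixed observation. Put $u_t=O_t^\top e_1$.

Fix two smooth nondecreasing functions:

- $b$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, and $b'\le8$.
- $p$ equals $s/50$ at $s\in[0,200]$ and is constant on $[250,\infty)$.

Let $\rho(v)=v/\sqrt{1+\|v\|^2}$, $x_0=1$ and $x_t=\langle u_t,\rho(y_t)\rangle$. Define a chain and its gates by
$$f=\sum_{t=1}^Tb(x_{t-1})(1+x_t)-T\,p\Big(\frac{\|y\|^2}T\Big),\qquad\gamma_t=b(x_{t-1})\Big[1-b\Big(\sum_{l\ge t}b(2x_l)\Big)\Big].$$
The action $(z_0,z)\in\mathbb R\times\mathbb R^m$ is Gaussian with identity covariance and mean
$$\mu_0=\frac{\sqrt2}T\Big(f-\sum_t\gamma_tx_t\Big),\qquad\mu=\frac{\sqrt2}T\sum_t\gamma_tO_t\rho(y_t).$$
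The advantage is $A\equiv a$, and the utility is $U=\mathbf 1\{z_0+\langle e_1,z\rangle>0\}$. The variable $z_0+\langle e_1,z\rangle$ has mean $\sqrt2f/T$ and variance $2$. Hence $F(\theta)=\Phi(f/T)$, where $\Phi$ is the standard normal distribution function.

Define the *active index* $\iota=1+\max\{l\ge0:x_l\ge1/4\}$. Every gate $\gamma_t$ with $t\ne\iota$ vanishes in a neighborhood of $y$. Indeed, if $t>\iota$ then $x_{t-1}<1/4$, and if $t<\iota$ then $\sum_{l\ge t}b(2x_l)\ge1$.

**Lemma 6.** *Under the hypotheses of Theorem 2, take $T=\lfloor c_1L/\epsilon^2\rfloor$ and $m=\lfloor c_1\Gamma^2/\epsilon^2\rfloor$ for a small absolute constant $c_1$. There is a $\lambda$ for which Assumptions 1–3 hold with $\nu=0$ and every $\epsilon$-solution satisfies $\Pr(x_T(\hat\theta)\ge1/2)\ge1/8$.*

*Proof. Upper bounds.* The first two derivatives of $\rho$ are bounded in operator norm, uniformly in $m$. As a function of $x$, the first sum in $f$ has partial derivatives
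$$w_t=b(x_{t-1})+b'(x_t)(1+x_{t+1})\in[0,17],$$
where the second term is absent for $t=T$. Its Hessian is tridiagonal with bounded entries. The derivatives of the penalty vanish for $\|y\|^2\ge250T$. Hence $\|\nabla_yf\|\le C\sqrt T$ and $\|\nabla_y^2f\|\le C$, which gives
$$\|\nabla^2F\|\le C/(T\lambda^2).$$

Since $b$ is nonnegative with bounded second derivative, $(b')^2\le Cb$. The bracket in $\gamma_t$ has nonzero gradient only where $\sum_{l\ge t}b(2x_l)\le1/2$, and there $\sum_{l\ge t}b'(2x_l)^2\le C$. Thus $\|\nabla_y\gamma_t\|\le C$.

Write the action as $(\mu_0+g_0,\mu+g)$. The score is $S=\lambda^{-1}\nabla_y[\mu_0g_0+\langle\mu,g\rangle]$, with the noise held fixed. At most one gate contributes, so
$$\|S\|_4\le C(\sqrt T+\sqrt m)/(T\lambda)\le C\sqrt m/(T\lambda).$$

*Lower bound on the gradient.* Suppose $\|y\|^2\le200T$ and $x_T<1/2$. Let $t$ be the first index with $x_t<1/2$, so that $w_t\in[1,17]$. With $R=\sqrt{1+\|y_t\|^2}$,
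$$v:=\nabla_{y_t}f=\frac{w_t}R\big(u_t-x_t\rho(y_t)\big)-\frac{y_t}{25},\qquad\langle u_t,v\rangle=\frac{w_t(1-x_t^2)}R-\frac{Rx_t}{25}.$$
There are three cases.

- If $R\le5$ and $x_t\le0$, then $1-x_t^2\ge R^{-2}$ gives $\langle u_t,v\rangle\ge1/125$.
- If $R\le5$ and $0<x_t<1/2$, then $\langle u_t,v\rangle\ge3/20-1/10$.
- If $R>5$, then $\langle y_t,v\rangle=w_tx_t/R^2-\|y_t\|^2/25\le-\|y_t\|^2/50$.

In all cases $\|v\|\ge1/125$. Also $f/T\in[-4,2]$, so $\|\nabla F\|\ge c_0/(T\lambda)$ with $c_0=\Phi'(4)/125$.

*Parameters.* Set $T\lambda=c_0/(10\epsilon)$. For small $c_1$ we get $\|\nabla^2F\|\le CT\epsilon^2\le L$ and $\|X\|_4\le Ca\sqrt m\,\epsilon\le G$. The maps $\bar X=0$ and $\bar\psi=F/a$ are Lipschitz, and $\nu=0$. So Assumptions 1–3 hold.

If $\|y\|^2>200T$, then $F\le\Phi(-2)<1/40$. Hence, at every point,
$$F\le\mathbf 1\{x_T\ge1/2\}+\frac1{40}+\frac{\|\nabla F\|}{10\epsilon}.$$
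Since $F(0)\ge1/2$, taking expectations in this inequality and using (2) proves the last claim. $\square$

Next we isolate the role of the first direction that has not yet been found. Let $\Omega_t=\{y:x_l<1/8\text{ for all }l\ge t\}$. Obtain $f^t$ and $\gamma_l^t$ from $f$ and $\gamma_l$ by replacing $b(x_k)$ and $b(2x_k)$ by $0$ for all $k\ge t$. Let $\iota_t=1+\max\{0\le l<t:x_l\ge1/4\}$.

A **level-$t$ episode** at any point $y$ draws independent standard Gaussians $g_0\in\mathbb R$ and $g_1,\dots,g_T\in\mathbb R^m$, and returns
$$X=\frac{a\sqrt2}{T\lambda}\nabla_y\Big[\Big(f^t-\sum_l\gamma_l^tx_l\Big)g_0+\sum_l\gamma_l^t\langle\rho(y_l),g_l\rangle\Big],\tag{10}$$
$$U=\mathbf 1\big\{\sqrt2f^t/T+g_0+\langle u_{\iota_t},g_{\iota_t}\rangle>0\big\}.$$

**Lemma 7.** *A level-$t$ episode has the following properties.*

*(i) At $y\in\Omega_t$, it has the law of a true episode.*

*(ii) $X$ does not involve $u_t,\dots,u_T$, and $U$ does not involve $u_{t+1},\dots,u_T$.*

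*(iii) For $l>t$, block $l$ of $X$ is a multiple of $y_l$.*

*(iv) Let $Q$ be orthogonal. Replacing $(y_t,g_t)$ by $(Qy_t,Qg_t)$ applies $Q$ to block $t$ of $X$ and leaves the other blocks unchanged. Its effect on $U$ is that of replacing $u_t$ by $Q^\top u_t$.*

*Proof.* On the open set $\Omega_t$ we have $f^t=f$, $\gamma_l^t=\gamma_l$ and $\iota_t=\iota$. Only the active gate contributes, so taking the true action noise to be $g=O_\iota g_\iota$ proves (i).

Everywhere, $\gamma_t^t=b(x_{t-1})$ and $\gamma_l^t=0$ for $l>t$. Therefore $x_t$ cancels from $f^t-\sum_l\gamma_l^tx_l$. The bracket in (10) then involves only $u_1,\dots,u_{t-1}$. It depends on $(y_t,g_t)$ only through $\|y_t\|^2$ and $\langle y_t,g_t\rangle$, and on later blocks only through their norms. Finally, $U$ involves no later direction, and it involves $u_t$ only through $x_t$ and $\langle u_t,g_t\rangle$. This proves (ii)–(iv). $\square$

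The next lemma is the reason that the number of episodes does not matter. From here on, $\Delta_t$ denotes block $t$ of the single agent's vector $\Delta$.

**Lemma 8.** *Fix $u_1,\dots,u_{t-1}$, a broadcast $y$ and an isotropic rule, and consider a round of level-$t$ episodes. The joint law of $(\Delta,U^1,\dots,U^\tau)$ can be sampled by a procedure whose only access to $u_t,\dots,u_T$ consists of the two numbers $\langle u_t,y_t\rangle$ and $\langle u_t,\Delta_t\rangle$.*

*Proof.* Let $\omega$ be the Gaussian noise of the round. By Lemma 7(ii), the episode parameters and $\Delta$ are known functions of $\omega$. Write $\mathbf U(\omega;u_t)$ for the vector of utilities.

Let $\mathcal H$ be the group of orthogonal maps of $\mathbb R^m$ that fix $y_t$. It acts on $\omega$ by rotating $g_t$ in every episode, and this action preserves the law of $\omega$. The coefficients of the local rule depend only on inner products. Induction over the episodes with Lemma 7(iv) therefore shows that $Q\in\mathcal H$ rotates block $t$ of every episode parameter and of $\Delta$, and fixes the other blocks. Moreover,
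$$\mathbf U(Q\omega;u_t)=\mathbf U(\omega;Q^\top u_t).$$

Given $\omega$, draw $Q$ from the Haar measure on the subgroup of $\mathcal H$ that fixes $\Delta_t(\omega)$. We claim that $Q\omega$ has the law of $\omega$. To see this, represent $\omega$ as $Q_1\omega_0$, where $\omega_0$ has the law of $\omega$ and $Q_1$ is an independent Haar element of $\mathcal H$. We may take $Q=Q_1Q_0Q_1^{-1}$, where $Q_0$ is Haar on the subgroup fixing $\Delta_t(\omega_0)$ and is independent of $Q_1$. Then $Q\omega=Q_1Q_0\omega_0$. The product $Q_1Q_0$ is Haar on $\mathcal H$ and independent of $\omega_0$, which proves the claim.

It follows that
$$\big(\Delta(\omega),\mathbf U(\omega;Q^\top u_t)\big)=\big(\Delta(Q\omega),\mathbf U(Q\omega;u_t)\big)$$
has the required law. Given $\omega$, the vector $Q^\top u_t$ is uniform among the unit vectors that have the same inner products with $y_t$ and $\Delta_t(\omega)$ as $u_t$. So the procedure draws $\omega$, asks for these two inner products, draws such a vector, and computes the utilities from it. $\square$

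### A.4 Proof of Theorems

**Theorem 1.** For small $c$, Lemma 3 bounds the bias by $\epsilon/8+C\delta\Gamma\le\epsilon/4$ and gives $V\le C\Gamma$. Lemma 1 yields an $\epsilon$-solution after $K=2P$ rounds. Since $\epsilon\le\Gamma$, we have $K\le CL\Gamma^2/\epsilon^4$. $\square$

**Theorem 2.** Use the problems of Lemma 6. By taking the constant $c$ of the theorem small, we may assume that $T$ and $m$ exceed any given constant. We may also assume that $\log\tau$, and $\log K$ in part (b), are at most any given positive multiple of $m$.

In each part we assign the rounds to nondecreasing *phases* $t\in\{1,\dots,T\}$. The *surrogate process* runs the same server but plays level-$t$ episodes in phase $t$. Call it *good* if every episode of each phase $t$ has its parameter in $\Omega_t$ and the output lies in $\Omega_T$.

By Lemma 7(i), the true and surrogate processes can be coupled so that they coincide on the good event. By Lemma 6, the server fails to return an $\epsilon$-solution whenever the good event has probability greater than $7/8$.

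*Part (a).* Let $r=\lfloor m/1024\rfloor$ and suppose $K\le rT$. Add idle rounds so that $K=rT$, and let each phase consist of $r$ consecutive rounds. Draw $O_1,\dots,O_T$ independently from the Haar measure.

Fix an episode of phase $t$, with parameter $y$. For $l>t$, Lemma 7(ii) shows that $y$ is independent of $u_l$. Lemma 5 with no queries gives $\Pr(x_l\ge1/8)\le2e^{-cm}$.

For $l=t$, consider a procedure that works as follows.

1. It draws $u_1,\dots,u_{t-1}$ and simulates the server through the earlier phases, which do not involve $u_t$.
2. It simulates the earlier rounds of phase $t$ by Lemma 8, using at most $2r$ inner products with $u_t$.
3. It generates the parameters of the current round, which needs no access to $u_t$, and outputs $\rho(y_t)$.

Its output and $u_t$ have the same joint law as in the surrogate process. Since $2r+1\le m/256$, Lemma 5 gives $\Pr(x_t\ge1/8)\le2e^{-cm}$. The same argument applies to the server's output with $t=T$.

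By a union bound, the process fails to be good with probability at most
$$2T(K\tau+1)e^{-cm}\le4m^3\tau e^{-cm}<1/8.$$
Hence the server fails for some choice of $O_1,\dots,O_T$. A successful server must have $K>rT\ge cL\Gamma^2/\epsilon^4$.

*Part (b).* Fix any $O_1,\dots,O_T$, and let
$$r=\Big\lfloor\frac m{1024\log(3K+3)}\Big\rfloor-1.$$
Our bound on $\log K$ ensures that $r\ge1$ and $r\ge cm/\log(2K)$. Suppose $N\le rT$. A round that starts after $N'$ requests belongs to phase $\min\{T,1+\lfloor N'/r\rfloor\}$.

We have $\theta^0=0$, and both the server and the local rule form linear combinations. By Lemma 7(iii) and induction, block $l$ of every vector produced before phase $l$ is zero. So in phase $t$ only $x_t$ needs to be controlled.

Fix $t$, rounds $k_1<\dots<k_q$ with $q\le r+1$, and one vector from each of these rounds. The vector is $\Delta$ for the first $q-1$ rounds. For the last round it is either $\Delta$ or one of the $\tau$ episode parameters. Let $v_l$ be block $t$ of the $l$-th vector, let $V_l=\operatorname{span}(v_1,\dots,v_{l-1})$, and let $\Pi_l$ be the orthogonal projection onto $V_l$.

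Call step $l$ *admissible* if round $k_l$ is in phase $t$ and block $t$ of its broadcast lies in $V_l$. This is determined before the episodes of that round. Set
$$Z_l=\mathbf 1\{\text{step }l\text{ is admissible}\}\big(\|\Pi_{l+1}u_t\|^2-\|\Pi_lu_t\|^2\big).$$

At an admissible step, the equivariance shown in the proof of Lemma 8 makes the conditional law of $v_l$ invariant under all orthogonal maps that fix $V_l$ pointwise. Thus the component of $v_l$ in $V_l^\perp$, if nonzero, has a uniformly random direction. Since $\dim V_l^\perp\ge m/2$, Eq. (7) gives $\Pr(Z_l>s\mid\text{past})\le2e^{-ms/4}$. Integrating gives $\mathbb E[e^{mZ_l/8}\mid\text{past}]\le3$, and therefore
$$\Pr\Big(\sum_lZ_l\ge1/64\Big)\le3^{r+1}e^{-m/512}.$$
There are at most $T(\tau+1)(K+1)^{r+1}$ choices of $t$, the rounds and the last vector. So $\sum_lZ_l<1/64$ holds for all choices at once, except with probability at most $T(\tau+1)e^{-m/1024}<1/8$.

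On this event, take an episode in round $k$ of phase $t$. List the uploads that were produced in phase $t$ and requested before round $k$, in order of production. There are at most $r$ of them. Append the episode's parameter to the list. Every step of this list is admissible, because the server is linear and uploads from earlier phases vanish in block $t$. Hence
$$x_t^2\le\|\Pi_{q+1}u_t\|^2=\sum_lZ_l<1/64.$$
Block $T$ of the output lies in the span of the blocks $T$ of at most $r$ requested uploads from phase $T$, so the same bound applies to it. The process is therefore good. A successful server must have $N>rT\ge cL\Gamma^2/(\epsilon^4\log(2K))$. $\square$

**Theorem 3.** For large $C$, the hypotheses give $1\le s\le\sqrt\tau$ and make the bias in Lemma 4 at most $\epsilon/4$. That lemma also gives $V^2\le C\Gamma^2/\log M$. Lemma 1 then yields the bound on $P$. Each iteration uses $M+1$ rounds and two uploads per agent. $\square$
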